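# The iteration exponent of path-following interior-point methods for Murty's linear complementarity problem with Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murty's matrix $M$ is a classical hard case for pivoting methods. We study interior-point methods for the monotone linear complementarity problem $s=M(x+g)$, where $g\in\mathbb R^n$ is a standard Gaussian vector. The start is the $\mu^0$-center and the duality gap is to be reduced to $n\mu_*$, where $\mu^0\ge1$ and $\mu_*\in(0,\mu^0)$ are fixed. We prove that, with probability tending to one, the Mizuno–Todd–Ye predictor-corrector algorithm takes
$$n^{\max\{1/4,\ (1-\mu_*)/2\}+o(1)}$$
iterations. No polygonal path in a Euclidean neighborhood of the central path of fixed radius has a smaller exponent. Thus the exponent has a phase transition at $\mu_*=1/2$, below which it varies continuously with the accuracy. For $\ell_\rho$-neighborhoods with $2\le\rho<\infty$, the optimal exponent is obtained by replacing $1/4$ with $1/(2\rho)$. For two-sided $\ell_\infty$-neighborhoods we give upper and lower bounds whose exponents tend to $1/2$ as $\mu_*\to0$.

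*Keywords:* linear complementarity problem, Murty's example, interior-point methods, average-case complexity, kernel function.

*AMS Subject Classification:* 90C33, 90C51, 60J05.

## 1 Introduction

Since the work of Karmarkar [11], Interior-Point Methods (IPMs) have been the polynomial alternative to pivoting. Kojima et al. [12] developed their theory for the Linear Complementarity Problem (LCP)
$$s=Mx+q,\qquad xs=0,\qquad (x,s)\ge0, \tag{1}$$
with a $P_*(\kappa)$-matrix $M$. Ma, Végh and Vladu [14] recently improved the dependence on $\kappa$. For monotone problems, where $\kappa=0$, their bound remains $O(\sqrt n)$ iterations for each halving of the duality gap.

This paper concerns one monotone matrix.

**Definition 1.** *Murty's matrix* $M\in\mathbb R^{n\times n}$ has $M_{ii}=1$, $M_{ij}=2$ for $j<i$, and $M_{ij}=0$ for $j>i$.

Reversing the indices gives the usual upper triangular form. The matrix is monotone because $M+M^T=2\mathbf e\mathbf e^T$. Although (1) can then be solved by substitution, Murty [16] showed that it can force exponentially many complementary pivots. Fukuda and Namiki [10] showed that, after a random reordering of the variables, the least-index method needs only $n$ expected steps on Murty's example.

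Fathi-Hafshejani, Mansouri and Peyghami [9] used this matrix, with $q=-\mathbf e$, to test an IPM based on a trigonometric kernel function. For $n=2,5,10$ and kernel parameter $p=2$ they report $34$, $231$ and $737$ iterations, against $9$, $16$ and $19$ on random positive semidefinite matrices. This raises a question: *is Murty's matrix also an obstacle to following the central path, and if so, how large is the obstacle?*

The known lower bounds for IPMs come from specially constructed linear programs. Todd and Ye [19] obtained $\Omega(n^{1/3})$ iterations for long-step methods. Deza et al. [6] used redundant Klee–Minty cubes, and with such cubes Mut and Terlaky [17] obtained $n^{1/2-\eta}$ iterations for a variant of the Mizuno–Todd–Ye (MTY) algorithm. Allamigeon et al. [1, 2] developed the approach of counting the segments of polygonal paths near the central path, which we adopt. For random data there are upper bounds [3, 7], and a heuristic argument in [15] predicts the order $n^{1/4}$ for the MTY algorithm. We have not found an earlier random model in which the iteration exponent is determined and shown to depend on the accuracy.

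For $q=-\mathbf e$ there turns out to be no obstacle (Section 6). We therefore study the Gaussian model
$$q=Mg,\qquad g\sim N(0,I_n). \tag{2}$$
Exchanging $x$ and $s$ turns it into the LCP with the fixed matrix $M^{-1}=\big((-1)^{i+j}M_{ij}\big)$ and the standard Gaussian right-hand side $-g$.

For fixed $\mu_*$, we prove that the MTY algorithm needs $n^{\max\{1/4,(1-\mu_*)/2\}+o(1)}$ iterations to reach the gap $n\mu_*$ from a centered start. This exponent is optimal among all polygonal paths in a Euclidean neighborhood of fixed radius. So the heuristic exponent $1/4$ is correct in this model exactly when $\mu_*\ge1/2$, and every exponent in $(1/4,1/2)$ occurs at some smaller fixed accuracy.

The reason is that the centering equations for Murty's matrix reduce to a scalar recursion, which is a reflected form of Bauer's discrete Löwner evolution [5]. At parameter $\mu<1$ it resembles a Bessel process of dimension $1+\mu$, whose zero set has dimension $(1-\mu)/2$. This picture is only motivation. The proofs use power test functions in the manner of Lamperti [13] and of [4], and they count steps by an integral along the path, as in Sonnevend, Stoer and Zhao [18].

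Section 2 derives the recursion and recalls the algorithm. Section 3 studies the recursion under (2). Section 4 estimates the step size, and Section 5 proves the iteration bounds. Section 6 returns to the kernel function and the test problem of [9]. Section 7 lists what remains open.

We use the following notation. Products, quotients, functions and inequalities of vectors are coordinatewise, $\mathbf e$ is the all-one vector, and $\|\cdot\|=\|\cdot\|_2$. The letters $c,C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on parameters declared fixed, never on $n$ or $q$. The abbreviation *w.h.p.* means with probability tending to one as $n\to\infty$.

## 2 Central path and Murty's matrix

An *interior point* is a pair $z=(x,s)>0$ with $s=Mx+q$. For such a point put
$$w=xs,\qquad \bar\mu=\frac{x^Ts}{n},\qquad a=s-x,\qquad b=s+x,\qquad T_i=2\sum_{j\le i}x_j,$$
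with $T_0=b_0=q_0=0$. We write $w(z)$, $b(z)$ and so on when the point must be named. Row $i$ of $s=Mx+q$ reads $s_i=x_i+T_{i-1}+q_i$. Hence
$$a_i=T_{i-1}+q_i,\qquad b_i=T_i+q_i=\sqrt{a_i^2+4w_i}. \tag{3}$$
Every vector $w>0$ therefore determines exactly one interior point. The point with $w=\mu\mathbf e$ is the *$\mu$-center* $z_\mu$.

**Definition 2.** For $2\le\rho\le\infty$ and $\beta>0$, let $\mathcal N_\rho(\beta)$ be the set of interior points with $\|\log(w/\mu)\|_\rho\le\beta$ for some $\mu>0$. Given $\mu^0>\mu_*>0$, let $N_\rho(\beta)$ be the least number of segments of a polygonal path in $\mathcal N_\rho(\beta)$ from $z_{\mu^0}$ to a point with $\bar\mu\le\mu_*$.

The radius $\beta$ may be large, and the path may be chosen with full knowledge of $q$. If $\|\log(w/\mu)\|_\rho\le\beta$, then $\|w-\mu\mathbf e\|_\rho\le\beta e^\beta\mu$. Hölder's inequality gives $\|(\bar\mu-\mu)\mathbf e\|_\rho\le\|w-\mu\mathbf e\|_\rho$. Thus every point of $\mathcal N_\rho(\beta)$ satisfies
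$$e^{-2\beta}\bar\mu\le w_i\le e^{2\beta}\bar\mu,\qquad \|w-\bar\mu\mathbf e\|_\rho\le2\beta e^{2\beta}\bar\mu. \tag{4}$$

The next two lemmas hold for every $q$. Put $D=\max_i|q_i-q_{i-1}|$.

**Lemma 1.** *Let $z,z'$ be interior points. Then:*

i) $|T_j-T_j'|=|b_j-b_j'|\le2\|\sqrt w-\sqrt{w'}\|$.

ii) $a_j\ge-D$ *and* $x_j\le D+\sqrt{w_j}$.

iii) *If $w\ge\mu\mathbf e$, then* $T_j\ge2\sqrt{\mu j}-\max_{i\le j}|q_i|$.

iv) *If $w\le\mu\mathbf e$ and $0\le k<j$, then*
$$T_j\le\max\Big\{T_k,\ \max_{i\le j}|q_i|\Big\}+2\sqrt{\mu(j-k)}+2D+2\sqrt\mu .$$

*Proof.* By (3), $b_i$ is the length of the plane vector $(a_i,2\sqrt{w_i})$. The triangle inequality gives
$$(T_i-T_i')^2\le(T_{i-1}-T_{i-1}')^2+4\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2,$$
and summation proves i). Item ii) follows from $a_j=b_{j-1}+q_j-q_{j-1}$ and $2x_j=b_j-a_j\le|a_j|-a_j+2\sqrt{w_j}$.

Since $T_i+T_{i-1}=2s_i-2q_i$, every real $y$ satisfies
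$$(T_i-y)^2-(T_{i-1}-y)^2=4w_i-4x_i(q_i+y). \tag{5}$$
Summing (5) with $y=-\max_{i\le j}|q_i|$ proves iii).

For iv), let $y$ be the maximum in the statement. We may assume $T_j>y$. Let $l>k$ be the first index with $T_l>y$. Then $T_l-y\le2x_l\le2D+2\sqrt\mu$. Summing (5) over $l<i\le j$ gives $(T_j-y)^2\le(T_l-y)^2+4\mu(j-k)$, and iv) follows. □

For a segment $[z,z']$, let $\Delta$ denote the value at $z'$ minus the value at $z$. Then
$$w(z+t\Delta z)=(1-t)w+tw'-t(1-t)\Delta x\Delta s. \tag{6}$$

**Lemma 2.** *Fix $0<w_-\le w_+$. Suppose that $[z,z']$ consists of interior points with $w_-\mathbf e\le w\le w_+\mathbf e$. Then:*

i) $b(z')\le(4w_+/w_-)\,b(z)$.

ii) *If $[z,z']\subset\mathcal N_\rho(\beta)$, with $\beta$ and $\rho<\infty$ fixed, then there is a real $u$ such that*
$$|\Delta T_j-u\sqrt j|\le C\big(n^{1/2-1/(2\rho)}+D\big),\qquad j=1,\dots,n.$$

*Proof.* The bound at the midpoint gives $x_i's_i\le(x_i+x_i')(s_i+s_i')\le4w_+$. Dividing by $x_is_i$ gives $x_i'/x_i\le4w_+/w_-$. The same holds for $s_i'/s_i$, which proves i).

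For ii), use (6) at $t=1/2$ and apply (4) at the two ends and at the midpoint. This gives $\|4\Delta x\Delta s-\zeta\mathbf e\|_\rho\le C$ for some real $\zeta$. By (3),
$$4\Delta x_i\Delta s_i=(\Delta b_i)^2-(\Delta a_i)^2=(\Delta T_i)^2-(\Delta T_{i-1})^2.$$
Put $E=C(n^{1/2-1/(2\rho)}+D)$ with $C$ large. Hölder's inequality and Lemma 1 ii) give
$$|(\Delta T_j)^2-\zeta j|\le E^2,\qquad |\Delta T_j-\Delta T_{j-1}|\le E.$$
If $\zeta<0$, these remain true with $\zeta=0$, so assume $\zeta\ge0$. Then $\big||\Delta T_j|-\sqrt{\zeta j}\big|\le E$.

On the interval of indices where $\sqrt{\zeta j}\ge2E$ we have $|\Delta T_j|\ge E$, so $\Delta T_j$ has constant sign there. Take $u=\pm\sqrt\zeta$ with this sign, or with either sign if the interval is empty. The error is at most $E$ on the interval and at most $5E$ outside it. □

We now recall the MTY algorithm [15], which was extended to monotone LCPs in [21]. We use the form that carries $\mu$ as a parameter. Its directions solve
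$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=r. \tag{7}$$
The direction with $r=-w$ is the *predictor direction*. Let $\mathcal E(\beta,\mu)$ be the set of interior points with $\|w/\mu-\mathbf e\|\le\beta$.

> **Algorithm 1. MTY predictor-corrector algorithm**
>
> **Input:** parameters $\mu^0>\mu_*>0$.
>
> Set $\mu:=\mu^0$ and $z:=z_{\mu^0}$. While $x^Ts>n\mu_*$, do the following.
>
> 1. Solve (7) with $r=-xs$.
> 2. Find the largest $\theta$ such that $z+t\Delta z\in\mathcal E(\frac12,(1-t)\mu)$ for all $t\in[0,\theta]$.
> 3. Set $z:=z+\theta\Delta z$ and $\mu:=(1-\theta)\mu$.
> 4. Solve (7) with $r=\mu\mathbf e-xs$ and set $z:=z+\Delta z$.

Along the predictor direction,
$$\frac{w(z+t\Delta z)}{(1-t)\mu}-\mathbf e=\frac w\mu-\mathbf e+\frac{t^2\Delta x\Delta s}{(1-t)\mu}. \tag{8}$$
Since $\Delta x_1\Delta s_1=(w_1/b_1)^2>0$, we have $\theta<1$.

For Step 4, recall that $u^Tv\ge0$ implies $\|uv\|\le2^{-3/2}\|u+v\|^2$ [20, Lemma 5.3]. Taking $u=\sqrt{s/x}\,\Delta x$ and $v=\sqrt{x/s}\,\Delta s$ gives $\|\Delta x\Delta s\|\le2^{-3/2}\|r/\sqrt w\|^2\le\mu/4$. So $\|w/\mu-\mathbf e\|\le(1-t)/2+t^2/4$ at the fraction $t$ of that step. Hence every iteration starts in $\mathcal E(\frac14,\mu)$, and both of its segments lie in $\mathcal N_2(1)$.

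## 3 The random recursion

Assume (2), and extend $g$ to an infinite sequence of independent standard normal variables. Put $S_i=g_1+\dots+g_i$, so that $q_i=S_i+S_{i-1}$. Let
$$d=2\sqrt{\log n},\qquad \mathcal G=\Big\{\max_{i\le n}|g_i|\le d\Big\}.$$
The event $\mathcal G$ holds w.h.p., and on it $D\le2d$.

For an interior point define $W_i=T_i+2S_i$. Then $W_0=0$, and (3) becomes
$$a_i=W_{i-1}+g_i,\qquad W_i=b_i+g_i=F_{w_i}(W_{i-1},g_i), \tag{9}$$
where
$$B_\mu(y,\xi)=\sqrt{(y+\xi)^2+4\mu},\qquad F_\mu(y,\xi)=\xi+B_\mu(y,\xi).$$
At a fixed center, $(W_i)$ is therefore a Markov chain. The following expansion is the source of the exponent $(1-\mu)/2$.

**Lemma 3.** *Fix $\sigma\in[-1,1]$, $\chi\in[0,1]$ and $L\ge0$. Let $\xi\sim N(0,1)$, $B=B_\mu(y,\xi)$ and $F=F_\mu(y,\xi)$. As $y\to+\infty$, uniformly for $\mu$ in a compact subset of $(0,\infty)$,*
$$\mathbb E\left[\Big(1-\frac{2\chi\mu}{(B+L)^2}\Big)\max\{F,1\}^\sigma\right]=y^\sigma+\big(2\sigma(\sigma+\mu-1)-2\chi\mu+o(1)\big)y^{\sigma-2}.$$

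*Proof.* The integrand is $O(y+|\xi|)$, so the event $|\xi|>y^{1/4}$ contributes less than any power of $y$. Uniformly on $|\xi|\le y^{1/4}$ we have $B=y+\xi+2\mu/y+o(y^{-1})$. Hence $(B+L)^{-2}=y^{-2}+o(y^{-2})$ and
$$\Big(\frac Fy\Big)^\sigma=1+\frac{2\sigma\xi}{y}+\frac{2\sigma\mu+2\sigma(\sigma-1)\xi^2}{y^2}+o(y^{-2}).$$
Multiply these expansions and take expectations. □

Next we find a stretch on which $q$ is almost flat and then drops quickly. The drop separates points with different values of $\mu$.

**Lemma 4.** *Fix $\phi>0$. For large $n$ there are numbers $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge1/\log n$, and, on an enlarged probability space, a random integer $m\in[n/\log n,\,n/2]$, with the following properties. The variables $g_{m+1},g_{m+2},\dots$ are independent standard normal and independent of $m$. Moreover, put $k=\lfloor(1-\varepsilon^2)m\rfloor$ and fix $\mu>0$. Then w.h.p.:*

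i) $q_m=-(\phi+O(\varepsilon))\sqrt m$.

ii) *Every interior point with $w\le\mu\mathbf e$ satisfies*
$$T_k\le(2\sqrt\mu+C\varepsilon)\sqrt m,\qquad T_m\le(\max\{2\sqrt\mu,\phi\}+C\varepsilon)\sqrt m.$$

iii) *Every interior point with $w\ge\mu\mathbf e$ satisfies*
$$T_k\ge(2\sqrt\mu-C\varepsilon)\sqrt m,\qquad T_m\ge(\max\{2\sqrt\mu,\phi\}-C\varepsilon)\sqrt m.$$

*Proof.* Realize $S_i$ as $S(i)$ for a Brownian motion $S$. First fix $\varepsilon\in(0,1)$. Let $f$ be the continuous function that vanishes on $[0,1-\varepsilon^2]$, is linear on $[1-\varepsilon^2,1]$, and has $f(1)=-\phi/2$. Consider the events
$$\mathcal A(t)=\Big\{\sup_{0\le u\le1}\big|S(ut)/\sqrt t-f(u)\big|<\varepsilon\Big\}.$$
By scaling and the full support of Wiener measure, they all have the same positive probability. So the event that infinitely many $\mathcal A(2^{-j})$ occur has positive probability. By Blumenthal's zero-one law it has probability one. Choose $J=J(\varepsilon)$ such that $\bigcup_{j=1}^J\mathcal A(2^{-j})$ has probability at least $1-\varepsilon$.

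Now let $\varepsilon\to0$ so slowly that $\varepsilon\ge1/\log n$ and $2^{J+1}\le\log n$. Let $n'$ be the largest power of two not exceeding $n$. Let $m$ be the smallest of the integers $2^{-j}n'$, $1\le j\le J$, for which $\mathcal A(m)$ occurs, and put $m=n'/2$ if there is none. This is a stopping time, which gives the independence statement.

By scaling, $\mathcal A(m)$ holds w.h.p. It implies i), and also
$$\max_{i\le k}|q_i|\le2\varepsilon\sqrt m,\qquad \max_{i\le m}|q_i|\le(\phi+2\varepsilon)\sqrt m.$$
On $\mathcal G$ we have $D=o(\varepsilon\sqrt m)$. Item ii) follows by applying Lemma 1 iv) from $0$ to $k$ and then from $k$ to $m$. Item iii) follows from Lemma 1 iii), together with $T_m\ge T_k$ and $T_m=b_m-q_m>-q_m$. □

The next lemma is the main step of the lower bound. It holds simultaneously for all sequences of points, including those that depend on the whole vector $g$.

**Lemma 5.** *Fix $0<\mu_1<\mu_2\le\nu<1$, $\Lambda\ge1$ and $0<\alpha<(1-\nu)/2$. Then w.h.p. every sequence of interior points $z^0,\dots,z^N$ such that*
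$$w(z^0)\le\mu_1\mathbf e,\qquad w(z^N)\ge\mu_2\mathbf e,\qquad w(z^l)\le\nu\mathbf e\ \ (l\le N),\qquad b(z^{l+1})\le\Lambda b(z^l)\ \ (l<N)$$
*has $N\ge n^\alpha$.*

*Proof.* Apply Lemma 4 with $\phi=\sqrt{\mu_1}+\sqrt{\mu_2}$. Put $t=\lfloor\varepsilon m\rfloor$ and $H=\lceil(2\Lambda+1)d\rceil$. Call an index $i$ *low* for $z$ if $W_i(z)\le d$. In Steps 1 and 2 we work on $\mathcal G$ and on the events of Lemma 4.

*Step 1: the two ends.* Since $W_m=T_m+q_m+g_m$, Lemma 4 gives
$$W_m(z^0)\le y_0:=C\varepsilon\sqrt m,\qquad W_m(z^N)\ge(\sqrt{\mu_2}-\sqrt{\mu_1}-C\varepsilon)\sqrt m.$$
By Kolmogorov's inequality, $\max_{m\le i\le m+t}|S_i-S_m|\le\varepsilon^{1/4}\sqrt m$ w.h.p. Also $W_i\ge W_m+2(S_i-S_m)$ for $i\ge m$. Hence w.h.p. $z^N$ has no low index in $[m,m+t]$.

*Step 2: passing low indices along the sequence.* Define a chain that does not depend on the points:
$$U_m=y_0,\qquad U_i=\max\{H,\ F_\nu(U_{i-1},g_i)\}\quad(i>m).$$
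For large $n$ we have $y_0\ge H$. Let $z$ be any interior point with $w\le\nu\mathbf e$. If $W_{i-1}(z)\le U_{i-1}$, then
$$-2d\le a_i\le U_{i-1}+g_i\qquad\text{and}\qquad U_{i-1}+g_i\ge2d.$$
Thus $|a_i|\le U_{i-1}+g_i$, and (9) gives $W_i(z)\le U_i$. So once $W(z)$ is below $U$, it stays below.

Call $j>m$ a *trigger* if $U_j=H$ and $g_{j+1},\dots,g_{j+H}\le-2$. If $j\le m+t-H$ is a trigger and $W_j(z)\le U_j$, then $z$ has a low index in $[j,j+H]$. Otherwise $a_i>0$ for $j<i\le j+H$, so
$$W_i\le W_{i-1}+2g_i+2\sqrt\nu\le W_{i-1}-2.$$
This gives $W_{j+H}\le-H$, a contradiction.

If $i\ge m$ is low for $z^l$, then $b_i(z^l)\le2d$. Therefore $W_i(z^{l+1})\le2\Lambda d+d\le U_i$.

Suppose there are triggers $j_0<\dots<j_N\le m+t-H$ with $j_{l+1}>j_l+H$. Starting from $W_m(z^0)\le U_m$, induction shows that $z^l$ has a low index in $[j_l,j_l+H]$ for every $l$. For $l=N$ this contradicts Step 1. It remains to show that w.h.p. there are at least $n^\alpha+1$ triggers in this range with this spacing.

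*Step 3: counting triggers.* In this step we condition only on $m$. Choose $\alpha<\alpha'<\sigma/2<(1-\nu)/2$. Let $V_i$ be the number of *visits* in $(m,i]$, that is, of indices $j$ with $U_j=H$. We have $\sigma+\nu-1<0$ and $H\to\infty$. Lemma 3 with $\chi=0$ therefore gives a constant $c_0\in(0,1]$ such that, for large $n$,
$$U_i^\sigma+c_0\sum_{m\le j<i}U_j^{\sigma-2}-H^\sigma V_i$$
is a supermartingale.

Put $t'=t-H$ and $V=\lceil n^{\alpha'}\rceil$. Stop when $V_i=V$, or $U_i\ge\sqrt{t'}$, or $i=m+t'$, whichever comes first. If $V_{m+t'}<V$, the first two terms add up to at least $c_0(t')^{\sigma/2}$ at the stopping time. Hence
$$\mathbb P(V_{m+t'}<V\mid m)\le\frac{y_0^\sigma+H^\sigma V}{c_0(t')^{\sigma/2}}.$$
The right side tends to zero uniformly in $m$, because $y_0/\sqrt{t'}=O(\sqrt\varepsilon)$ and $t'\ge n/(2\log^2n)$. The same estimate, with arbitrary $V$ and $t'\to\infty$, shows that the chain has infinitely many visits almost surely.

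Select the first visit, and then repeatedly the first visit more than $H$ steps after the last selected one. W.h.p. at least $\lfloor V/(H+1)\rfloor$ selected visits occur by time $m+t'$. By the strong Markov property, the selected visits are triggers independently, each with probability
$$\mathbb P(g_1\le-2)^H=e^{-O(\sqrt{\log n})}.$$
The number of triggers among the first $\lfloor V/(H+1)\rfloor$ of them is thus binomial with mean $n^{\alpha'-o(1)}$. By Chebyshev's inequality it exceeds $n^\alpha+1$ w.h.p. □

## 4 Estimating the step size

Fix an interval $I=[\mu_-,\mu^0]\subset(0,\infty)$ and a number $\gamma\in(0,\frac14]$, and put $L=\sqrt{\mu^0}$. For $\mu\in I$ and $b=b(z_\mu)$ define
$$\lambda_i=1-\frac{2(1-\gamma)\mu}{(b_i+L)^2},\qquad Y_0=0,\quad Y_i=\lambda_iY_{i-1}+\frac1{b_i},\qquad \omega_i(\mu)=1+\frac{Y_i}{b_i}. \tag{10}$$
Since $b_i\ge2\sqrt\mu$, we have $\lambda_i\in[\frac12,1]$. The slack provided by $\gamma$ and $L$ allows $\omega(\mu)$ to control directions at points off the central path. Lemmas 6 and 7 hold for every $q$.

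**Lemma 6.** *There are constants $c,C$ with the following property. Let $\mu\in I$, $|\log(\mu'/\mu)|\le c/\|\omega(\mu)\|_\infty$ and $z'\in\mathcal E(\frac14,\mu')$. Then the predictor direction at $z'$ satisfies*
$$|\Delta x/x'|\le C\omega(\mu),\qquad |\Delta s/s'|\le C\omega(\mu). \tag{11}$$

*Proof.* Substituting $\Delta s_i=\Delta x_i+\Delta T_{i-1}$ in (7) gives
$$\frac{\Delta x_i}{x_i'}=-\frac{s_i'+\Delta T_{i-1}}{b_i'},\qquad \frac{\Delta s_i}{s_i'}=-\frac{x_i'-\Delta T_{i-1}}{b_i'},\qquad \Delta T_i=\frac{a_i'\Delta T_{i-1}-2w_i'}{b_i'}. \tag{12}$$
Define $\delta>0$ by $e^{-4\delta}=1-\gamma$. Call $\mu'$ *close* if $\mu'/\mu$ and all ratios $b_i(z_{\mu'})/b_i$ lie in $[e^{-\delta},e^\delta]$. We first prove (11) for close $\mu'$.

By Lemma 1 i), $|b_i'-b_i(z_{\mu'})|\le\sqrt{\mu'}/2$. This is at most $L$ and at most $b_i(z_{\mu'})/4$. Hence
$$b_i/2\le b_i'\le e^\delta(b_i+L).$$
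Also $w_i'\le2\mu$ for all $i$, and $w_i'\ge e^{-2\delta}\mu$ for all but at most $K=(1-e^{-\delta})^{-2}$ exceptional indices. At a nonexceptional index,
$$\frac{|a_i'|}{b_i'}=\sqrt{1-\frac{4w_i'}{(b_i')^2}}\le1-\frac{2w_i'}{(b_i')^2}\le\lambda_i.$$
At an exceptional index, $|a_i'|/b_i'\le1\le2\lambda_i$. Since $2w_i'/b_i'\le8\mu/b_i$, comparing (12) with (10) gives $|\Delta T_i|\le2^{K+3}\mu Y_i$. Together with $Y_{i-1}\le2Y_i$ and (12), this proves (11) with some $C\ge1$.

The derivative of $z_{\mu'}$ with respect to $\log\mu'$ is minus the predictor direction at $z_{\mu'}$. So, as long as $\mu'$ is close,
$$\left|\frac{d\log b_i(z_{\mu'})}{d\log\mu'}\right|\le C\|\omega(\mu)\|_\infty .$$
By continuity, every $\mu'$ with $|\log(\mu'/\mu)|\le\delta/(2C\|\omega(\mu)\|_\infty)$ is close. □

**Lemma 7.** *Fix $2\le\rho<\infty$ and $\beta>0$, and put*
$$\Omega_\rho=\int_I\|\omega(\mu)\|_{2\rho}\,\frac{d\mu}{\mu}.$$

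i) *Some polygonal path in $\mathcal N_\rho(\beta)$ joins $z_{\mu^0}$ to $z_{\mu_-}$ with at most $1+C\Omega_\rho$ segments.*

ii) *Within $1+C\Omega_2$ iterations, Algorithm 1 stops or reaches a parameter $\mu\le\mu_-$.*

*Proof.* Let $c_1$ be a sufficiently small constant. Divide $I$ into at most $1+\Omega_\rho/c_1$ intervals, each contributing at most $c_1$ to $\Omega_\rho$. Each such interval $[\mu_1,\mu_2]$ contains a $\mu$ with $\log(\mu_2/\mu_1)\le c_1/\|\omega(\mu)\|_{2\rho}$.

By Lemma 6, $\log x_i$ and $\log s_i$ vary by at most $Cc_1\omega_i(\mu)/\|\omega(\mu)\|_{2\rho}$ along this part of the central path. The chord $[z_{\mu_1},z_{\mu_2}]$ therefore has $\|\Delta x\Delta s\|_\rho\le Cc_1^2\mu_1$. By (6), it lies in $\mathcal N_\rho(\beta)$ when $c_1$ is small. This proves i).

For ii), consider an iteration that moves the parameter from $\mu'$ to $\mu''\ge\mu_-$, and put $\ell=\log(\mu'/\mu'')$. We claim that
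$$\ell\ge c_1/\|\omega(\mu)\|_4\qquad\text{for all }\mu\in[\mu'',\mu'].$$
Suppose this fails at some $\mu$. Then Lemma 6 applies at the current iterate and gives $\|\Delta x\Delta s\|\le C\mu'\|\omega(\mu)\|_4^2$. For small $c_1$, (8) then yields $\theta\ge c_1/\|\omega(\mu)\|_4$. Since $\ell\ge\theta$, this is a contradiction. Thus each such iteration contributes at least $c_1$ to $\Omega_2$. □

**Lemma 8.** *Assume (2). Fix $2\le\rho<\infty$ and $r$ with $0<r<\mu_-$ and $r\le1-1/\rho$. Take $\gamma=\frac14(1-r/\mu_-)$. Then, uniformly for $\mu\in I$ and $n\ge2$,*
$$\mathbb E\big[\|\omega(\mu)\|_{2\rho}\,\mathbf 1_{\mathcal G}\big]\le Cn^{(1-r)/2}\log^2n.$$

*Proof.* We work at the center $z_\mu$ and write $\mathbb E_{i-1}$ for expectation given $g_1,\dots,g_{i-1}$. For a large constant $R\ge1$ put
$$\widehat W_i=\max\{W_i,R\},\qquad \lambda_i^+=1-\frac{2(1-2\gamma)\mu}{(b_i+L)^2},\qquad P_i=\frac{\widehat W_i^{-r}}{b_i}.$$
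We first verify three inequalities:
$$\mathbb E_{i-1}\big[\lambda_i^+\widehat W_i^{-r}\big]\le\widehat W_{i-1}^{-r}, \tag{13}$$
$$\mathbb E_{i-1}\widehat W_i^{1-r}\ge\widehat W_{i-1}^{1-r}+c\,\widehat W_{i-1}^{-1-r}, \tag{14}$$
$$\mathbb E_{i-1}P_i\le C\,\widehat W_{i-1}^{-1-r}. \tag{15}$$

Suppose first that $y=W_{i-1}>R$, and note that $\widehat W_i\ge\max\{W_i,1\}$. With $\sigma=-r$ and $\chi=1-2\gamma$, the coefficient in Lemma 3 is
$$-2(1+r)(\mu-r)+4\gamma\mu\le-(\mu-r)<0.$$
With $\sigma=1-r$ and $\chi=0$, it is $2(1-r)(\mu-r)>0$. This gives (13) and (14) for large $R$. For (15), both $b_i$ and $W_i$ are at least $y/2$ when $|g_i|\le y/4$. The other case has probability at most $2e^{-y^2/32}$, and $P_i$ is bounded.

Suppose now that $W_{i-1}\le R$. Then (13) holds because $\lambda_i^+\le1$, and (15) holds because $P_i$ is bounded. Inequality (14) holds because $\widehat W_i\ge R$ always, while $W_i\ge g_i\ge R+1$ with a fixed positive probability.

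By Lemma 1 iv), $\widehat W_n\le C(\sqrt n+\max_{i\le n}|S_i|)$, so $\mathbb E\widehat W_n\le C\sqrt n$. Summing (14) and (15) and using Jensen's inequality gives
$$A:=\mathbb E\sum_{i=1}^nP_i\le C\,\mathbb E\widehat W_n^{1-r}\le Cn^{(1-r)/2}. \tag{16}$$

Put
$$Z_i=Y_i\widehat W_i^{-r},\qquad Q_i=(\lambda_i^+-\lambda_i)Y_{i-1}\widehat W_i^{-r}\ge0,\qquad Z^*=\max_{i\le n}Z_i.$$
Then $Z_i+Q_i-P_i=\lambda_i^+Y_{i-1}\widehat W_i^{-r}$. By (13), $Z_j+\sum_{i\le j}(Q_i-P_i)$ is a supermartingale starting at zero. Optional stopping yields
$$\mathbb E\sum_iQ_i\le A,\qquad \mathbb P(Z^*\ge u)\le A/u\quad(u>0).$$
Since $Z^*\le Cn$, integration gives $\mathbb EZ^*\le1+A\log(Cn)$. Moreover $\lambda_i^+-\lambda_i\ge c/b_i^2$, so $Z_i/b_i^2\le C(Q_i+P_i)$. With (16) we obtain
$$\mathbb E\Big[Z^*+\sum_i\frac{Z_i}{b_i^2}\Big]\le Cn^{(1-r)/2}\log n. \tag{17}$$

On $\mathcal G$ we have $\widehat W_i\le R+b_i+d\le Cd\,b_i$, so $Y_i/b_i\le Cd\,Z_ib_i^{r-1}$. Since $2\rho(1-r)\ge2$ and $b_i\ge2\sqrt{\mu_-}$,
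$$\sum_i\Big(\frac{Y_i}{b_i}\Big)^{2\rho}\le(Cd)^{2\rho}(Z^*)^{2\rho-1}\sum_i\frac{Z_i}{b_i^2}.$$
Therefore, on $\mathcal G$,
$$\|\omega(\mu)\|_{2\rho}\le n^{1/(2\rho)}+Cd\Big(Z^*+\sum_i\frac{Z_i}{b_i^2}\Big).$$
The lemma follows from (17) and $1/(2\rho)\le(1-r)/2$. □

## 5 Iteration complexity

**Theorem 1.** *Let $M$ be Murty's matrix and $q=Mg$ with $g\sim N(0,I_n)$. Fix $\mu^0\ge1$, $0<\mu_*<\mu^0$, $\beta>0$ and $2\le\rho<\infty$. Let $N_{\rm MTY}$ be the number of iterations of Algorithm 1. Then, in probability as $n\to\infty$,*
$$\frac{\log N_\rho(\beta)}{\log n}\to\max\Big\{\frac1{2\rho},\frac{1-\mu_*}2\Big\},\qquad \frac{\log N_{\rm MTY}}{\log n}\to\max\Big\{\frac14,\frac{1-\mu_*}2\Big\}.$$

*Proof.* *Upper bounds.* Fix $\mu_-\in(0,\mu_*)$, and choose $r$ and $\gamma$ as in Lemma 8. Fubini's theorem and Markov's inequality give
$$\Omega_\rho\le n^{(1-r)/2}\log^3n\qquad\text{w.h.p.}$$
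A point of $\mathcal E(\frac14,\mu)$ has $\bar\mu\le(1+n^{-1/2})\mu$. So, for large $n$, Algorithm 1 stops once $\mu\le\mu_-$. Now apply Lemma 7, with $\rho=2$ for the algorithm. Both upper bounds follow by taking $\mu_-$ close to $\mu_*$ and $r$ close to $\min\{\mu_*,1-1/\rho\}$.

*Preparation for the lower bounds.* Since $2N_{\rm MTY}\ge N_2(1)$, it suffices to bound $N_\rho(\beta)$. Take any path allowed by Definition 2, and fix $\mu'\in(\mu_*,\mu^0]$. Keep the part that ends at the first point with $\bar\mu=\mu_*$ and begins at the last earlier point with $\bar\mu=\mu'$. List its vertices in reverse order as $z^0,\dots,z^N$. The original path has at least $N$ segments.

By (4), all products on this part lie in $[e^{-2\beta}\mu_*,e^{2\beta}\mu']$. Lemma 2 i) gives
$$b(z^{l+1})\le C\,b(z^l). \tag{18}$$

Fix $\delta\in(0,1)$ so small that
$$\mu_1:=(1+\delta)\mu_*<\mu_2:=(1-\delta)\mu',$$
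and put $\nu=(1+\delta)\mu'$. By (4) and $\rho<\infty$, each vertex has only $O(1)$ products outside $[(1-\delta)\bar\mu,(1+\delta)\bar\mu]$. Replace these products by $\bar\mu$, and let $\tilde z^l$ be the interior point with the resulting product vector.

By Lemma 1 i), this changes every $T_j$ and $b_j$ by $O(1)$. The entries of $b$ are bounded below by a positive constant before and after the change. So (18) also holds for the points $\tilde z^l$, with a larger constant. Moreover,
$$w(\tilde z^0)\le\mu_1\mathbf e,\qquad w(\tilde z^N)\ge\mu_2\mathbf e,\qquad (1-\delta)\mu_*\mathbf e\le w(\tilde z^l)\le\nu\mathbf e.$$

*The exponent $(1-\mu_*)/2$.* We may assume $\mu_*<1$. By the choice of $\mu'$ and $\delta$, we can make $\nu$ as close to $\mu_*$ as we wish. Lemma 5, applied to the points $\tilde z^l$, gives $N\ge n^\alpha$ w.h.p. for every fixed $\alpha<(1-\mu_*)/2$.

*The exponent $1/(2\rho)$.* Apply Lemma 4 with $\phi=2\sqrt\nu$, and put $\Theta_j=T_j(z^N)-T_j(z^0)$. Its conclusions for $\tilde z^0$ and $\tilde z^N$ give, w.h.p.,
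$$\Theta_k\ge\big(2\sqrt{\mu_2}-2\sqrt{\mu_1}-o(1)\big)\sqrt m,\qquad \Theta_m=o(\sqrt m).$$
On $\mathcal G$, summing Lemma 2 ii) over the $N$ segments $[z^l,z^{l+1}]$ gives
$$\big|\Theta_k-\sqrt{k/m}\,\Theta_m\big|\le CNn^{1/2-1/(2\rho)}.$$
Since $m\ge n/\log n$, it follows that $N\ge c\,n^{1/(2\rho)}/\sqrt{\log n}$.

The events used in both lower bounds do not depend on the path, so the bounds hold for all paths simultaneously. □

The set $\mathcal N_\infty(\beta)$ is the two-sided wide neighborhood $\max_iw_i\le e^{2\beta}\min_iw_i$.

**Theorem 2.** *In the same model, fix $\mu^0\ge1$, $0<\mu_*<\mu^0$, $\beta>0$ and $\eta>0$. Then w.h.p.*
$$n^{(1-e^{6\beta}\mu_*)/2-\eta}\le N_\infty(\beta)\le n^{\max\{0,(1-\mu_*)/2\}+\eta}.$$

*Proof.* Since $\mathcal N_\rho(\beta)\subset\mathcal N_\infty(\beta)$, the upper bound follows from Theorem 1 with large $\rho$.

The lower bound is trivial unless $e^{6\beta}\mu_*<1$. In that case choose $\mu'$ slightly larger than $e^{4\beta}\mu_*$, and truncate the path as in the previous proof. By (4) and (18), Lemma 5 applies to the unmodified vertices with
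$$\mu_1=e^{2\beta}\mu_*,\qquad \mu_2=e^{-2\beta}\mu',\qquad \nu=e^{2\beta}\mu'.$$
Here $\nu$ can be made arbitrarily close to $e^{6\beta}\mu_*$. □

## 6 The trigonometric kernel function and the original test problem

The kernel function of [9] is
$$\psi(t)=\frac{t^2-1}2-\int_1^tG(u)^p\,du,\qquad G(u)=\frac{\sqrt3-1}{\tan\big(\pi\frac{1+u}{4+2u}\big)-1},\qquad p\ge2.$$
Its proximity function is $\Psi(v)=\sum_i\psi(v_i)$, where $v=\sqrt{w/\mu}$.

**Corollary 1.** *Fix $p\ge2$ and $\tau>0$. In the setting of Theorem 1, consider polygonal paths each point of which satisfies $\Psi(v)\le\tau$ for some $\mu$. The least number of segments needed to reach the gap $n\mu_*$ from $z_{\mu^0}$ is $n^{\max\{1/4,(1-\mu_*)/2\}+o(1)}$ w.h.p.*

*Proof.* The set $\{t:\psi(t)\le\tau\}$ is a compact subset of $(0,\infty)$. Since $\psi(1)=\psi'(1)=0$ and $\psi''>0$, we have $c\log^2t\le\psi(t)\le C\log^2t$ on every such compact set. So this neighborhood lies between $\mathcal N_2(\beta_1)$ and $\mathcal N_2(\beta_2)$ for fixed $\beta_1,\beta_2>0$. Apply Theorem 1. □

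The large-update algorithm of [9] may leave this neighborhood. It replaces $\mu$ by $(1-\theta)\mu$, and then takes steps of size $\alpha$ along the scaled direction $d_x+d_s=-\nabla\Psi(v)$ until $\Psi(v)\le\tau$. Theorem 2 covers it under a restriction on the step size.

**Corollary 2.** *Fix $\theta\in(0,1)$ and $\tau,A,\eta>0$, and let $p\ge\max\{2,\log n\}$. Run the large-update algorithm of [9] on (2) from the center $z_1$. Allow any steps that keep the iterate interior, do not increase $\Psi$, and satisfy*
$$\alpha\max_i\big(-\psi'(v_i)\big)\le A. \tag{19}$$
*Then there is $\mu_*>0$, independent of $n$, such that w.h.p. at least $n^{1/2-\eta}$ inner iterations are needed to reach $x^Ts\le n\mu_*$.*

*Proof.* By [9, Lemma 5 and (29)], after each update of $\mu$ we have
$$v_i\le\frac{1+\sqrt{2\tau}}{\sqrt{1-\theta}},\qquad \Psi(v)\le Cn.$$
During a step, for $0\le t\le\alpha$,
$$v_i(t)=\sqrt{(v_i+td_{x,i})(v_i+td_{s,i})}\le v_i-\frac t2\psi'(v_i).$$
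The right side is at most $v_i$ if $v_i\ge1$, and at most $1+A/2$ otherwise. So all $v_i$ stay below a constant.

Choose $u_0\in(0,\frac12)$ with $G(2u_0)\ge e^2$. Since $G$ is decreasing, $\psi(t)\ge u_0n^2-\frac12$ for $t\le u_0$. For large $n$, the bound $\Psi\le Cn$ therefore forces $v_i>u_0$ at both ends of every step. As $v_i(t)$ is concave, this also holds in between.

The whole trajectory thus lies in $\mathcal N_\infty(\beta)$ for a fixed $\beta$. Apply Theorem 2 with $\mu_*$ small. □

The default step of [9] satisfies (19) with $A=1$, because it is at most $1/\|\nabla\Psi(v)\|$ by [9, (20)–(22)]. For $p=\Theta(\log n)$, the bound in [9] is $O(\sqrt n\log n)$ steps per update. Corollary 2 shows that no step rule of the above kind can lower its exponent $1/2$, even on typical instances of (2).

Finally, the right-hand side actually tested in [9] is easy.

**Proposition 1.** *For Murty's matrix with $q=-\mathbf e$, and for all $n$, $\beta>0$ and $\mu^0>\mu_*>0$,*
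$$N_\infty(\beta)\le\Big\lceil\frac1{2\beta}\log\frac{\mu^0}{\mu_*}\Big\rceil.$$

*Proof.* By (3), the $\mu$-center has $b_i=\sqrt{1+4i\mu}$. Hence $x_1=(b_1+1)/2$ and $s_1=(b_1-1)/2$, while $s_i=(b_i+b_{i-1})/2$ and $x_i=\mu/s_i$ for $i\ge2$. All these coordinates increase with $\mu$. On the chord from $z_\mu$ to $z_{e^{-2\beta}\mu}$, every product therefore lies in $[e^{-2\beta}\mu,\mu]$. So the chord lies in $\mathcal N_\infty(\beta)$. □

The growth in Table 4 of [9] is therefore not forced by the central path of that instance. The starting point $x=s=\mathbf e$ used there also does not satisfy $s=Mx+q$.

## 7 Concluding remarks

For Murty's matrix with $q=Mg$, we determined the iteration exponent of the MTY algorithm and the optimal exponent in every $\ell_\rho$-neighborhood of fixed radius with $2\le\rho<\infty$. The optimal exponent equals $1/(2\rho)$ for $\mu_*\ge1-1/\rho$, and $(1-\mu_*)/2$ below that value.

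The results concern fixed $\mu_*$ and feasible paths, and they do not identify the factor $n^{o(1)}$. The lower bounds do not cover the one-sided neighborhood $w\ge c\bar\mu\mathbf e$. The two exponents in Theorem 2 agree as $\beta\to0$ or $\mu_*\to0$, but the exact exponent for fixed $\beta$ and $\mu_*<1$ remains open. It is also open whether the symmetric matrix $MM^T$ of Fathi [8], the other pivoting example tested in [9], has a similar transition.
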